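# Parameter Estimation for Probabilistic Constraint Logic Programs Is Hard under Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a log-linear model that is known except for one parameter, from polynomially many random samples. All our lower bounds assume the hardness of learning with errors with subexponential modulus.

We construct non-recursive constraint logic programs with one property, at most two proof trees per sentence, and polynomial-time parsing. Maximum likelihood estimates their parameter accurately from a single unanalyzed sentence. Yet no polynomial-time algorithm, given the program and the corpus, can guess the sign of the parameter or the more probable of two analyses with non-negligible advantage.

We then treat fully observed Ising models with known couplings and an unknown uniform field. For two classes with large Fisher information we determine, up to constant factors and along an infinite sequence of sizes, the least worst-case error attainable in polynomial time. It is attained by Besag's conditional estimators and can exceed the error of maximum likelihood by a polynomial factor.

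## 1. Introduction

Abney (1997) observed that rule frequencies need not be maximum likelihood estimates for a grammar whose derivations can fail, and recommended log-linear models instead. Riezler (1997) extended this approach to constraint logic programming (CLP) and to unanalyzed training sentences. His iterative maximization (IM) algorithm never decreases the likelihood. It needs expectations under the current model, for which he proposed Monte Carlo approximation. How far this method can be improved depends on two questions.

1. Suppose that parsing is easy and that the corpus determines the parameters accurately. Can they be estimated in polynomial time, by IM or by any other method?
2. Where polynomial-time estimators exist, how much of the accuracy of maximum likelihood can they retain?

The hardness of computing normalizing constants answers neither question, because an estimator need not evaluate the likelihood. Besag (1974, 1975) conditions on part of each sample. Johnson et al. (1999) condition on the words of an annotated sentence, and Riezler et al. (2000) normalize over the parses of the corpus only. Bresler, Gamarnik and Shah (2014) and Montanari (2015) proved that recovering parameters from *sufficient statistics* is hard. As Montanari stresses, the same problem can be easy when the samples themselves are available. Pabbaraju et al. (2023) likewise give a family with an intractable likelihood and a good polynomial-time estimator.

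The known negative results for estimation from samples have other restrictions. Bogdanov, Mossel and Vadhan (2008) use hidden variables, so that even the weight of one observation is hard to compute. Fotakis, Kalavasis and Tzamos (2020) show that estimation can fail if the constraints are not accessible. The impossibility results of Galanis, Kalavasis and Kandiros (2024a) concern a lack of information in one sample. Koehler, Heckett and Risteski (2023) prove inefficiency for particular estimators. We know of no earlier lower bound against all polynomial-time estimators for an explicit, fully observed family whose Fisher information is large throughout the parameter interval.

The obstacle to such a bound is that the corpus consists of solutions of the constraints. If we hide a hard satisfiability instance in a program, and its solutions have appreciable probability, then the corpus displays them.

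We overcome this obstacle under the learning with errors (LWE) assumption with subexponential modulus. We construct a constraint whose solutions are of two kinds, such that the ratio between their numbers stays hidden from an efficient observer who sees polynomially many uniform solutions of each kind. This gives a negative answer to question 1, already for one parameter. It also answers question 2, up to constant factors and for infinitely many sizes, for two classes of Ising models.

Section 2 fixes the notation and the assumption. Section 3 shows how solution counts enter the estimation problem, and Section 4 shows how to hide them. Section 5 draws the consequences for parameter estimation, property selection and the choice of a best analysis. Section 6 treats random fields, and Section 7 discusses the scope of the results.

## 2. Log-linear Models and Estimators

We use a small fragment of CLP. Programs are finite sets of definite clauses. Constraints are equations between variables and the constants 0 and 1, and the leftmost atom of a goal is always selected. A *proof tree* is a successful derivation. A *sentence* is a query that binds all arguments of the start predicate to constants and has a proof tree.

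Let $X(y)$ be the set of proof trees of the sentence $y$, and let $\nu(x)$ count the occurrences of one property in the proof tree $x$. The log-linear model on the proof trees of all sentences is

$$p_\lambda(x)\propto e^{\lambda\nu(x)}p_0(x),\qquad p_\lambda(y)=\sum_{x\in X(y)}p_\lambda(x).$$

For programs we take $p_0$ to be uniform. A *corpus* consists of $N$ independent draws of $y$. The parameter lies in a known compact interval $\Lambda$.

**Definition 1 (efficient estimator).** An *estimator* is a randomized algorithm that receives a corpus and the full description of the model except for $\lambda$, and returns a number $\hat\lambda$. It is *efficient* if it runs in time polynomial in the length of its input. It has *error $O(r)$* on a class of models if $\Pr(|\hat\lambda-\lambda|>Cr)\le 1/4$ throughout the class, for some constant $C$.

Lemma 1 records what can be achieved when running time does not matter.

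**Lemma 1.** *Let $P_\lambda(y)\propto e^{\lambda T(y)}P_0(y)$ on a finite set. Suppose that the Fisher information $I(\lambda)=\operatorname{Var}_\lambda T$ satisfies $I_-\le I(\lambda)\le I_+$ on $\Lambda$. Then for $\lambda,\lambda'\in\Lambda$,*

$$\tfrac12 I_-(\lambda-\lambda')^2\le \mathrm{KL}(P_\lambda\|P_{\lambda'})\le \tfrac12 I_+(\lambda-\lambda')^2 .$$

*The maximum likelihood estimate over $\Lambda$ from $N$ draws satisfies $\Pr(|\hat\lambda-\lambda|\ge t)\le 2e^{-NI_-t^2/2}$.*

*Proof.* Let $\psi$ be the logarithm of the normalizing constant, so that $\psi''=I$. The divergence equals $\psi(\lambda')-\psi(\lambda)-(\lambda'-\lambda)\psi'(\lambda)$, and Taylor's formula gives the first claim.

If $\hat\lambda\ge\lambda+t$, concavity of the log-likelihood implies that the sample mean of $T$ is at least $\psi'(\lambda+t)$. By the exponential Markov inequality this has probability at most

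$$\exp\big(N[\psi(\lambda+t)-\psi(\lambda)-t\psi'(\lambda+t)]\big)\le e^{-NI_-t^2/2}.$$

The other tail is symmetric. ∎

Our constructions have a size parameter $\kappa$. A quantity is *negligible* if it is $O(\kappa^{-c})$ for every $c$. Two sequences of distributions are *indistinguishable* if circuits of polynomial size distinguish them with only negligible advantage. *Distance* means total variation distance. We use the following standard form of the assumption of Regev (2009).

**Assumption (LWE).** There are $\varepsilon_0\in(0,1)$ and efficiently samplable distributions $\chi_d$ on the integers in $[-d,d]$ with the following property. Let $q=2^{\lceil d^{\varepsilon_0}\rceil}$ and let $m$ be polynomial in $d$. For uniform $A'\in\mathbb Z_q^{d\times m}$, uniform $s\in\mathbb Z_q^d$ and $\eta\sim\chi_d^m$, the pair $(A',\,s^{\top}A'+\eta^{\top})$ is indistinguishable from uniform as $d\to\infty$.

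We also need two published facts.

* LWE provides one-way functions, and hence a *pseudorandom function* (Goldreich, Goldwasser and Micali 1986; Håstad et al. 1999). This is a polynomial-time family $F_k:\{0,1\}^\kappa\to\mathbb Z_{2^\kappa}$ such that, for uniform $k\in\{0,1\}^\kappa$, oracle access to $F_k$ is indistinguishable from access to a random function.
* If $A\in\mathbb Z_q^{(d+1)\times m}$ and $r\in\{0,1\}^m$ are uniform, then $(A,Ar)$ has distance at most $(q^{d+1}2^{-m})^{1/2}$ from uniform. This is the *leftover hash lemma* (Håstad et al. 1999). It applies for every $q$, because the difference of two distinct binary vectors has an entry $\pm1$.

## 3. Solution Counts and Probabilistic CLP

The frequency of a property reflects both its weight and the number of proof trees that have it. We isolate this effect in a simple program.

**Definition 2 (offset, balanced sample).** Let $\Gamma$ be a circuit of NAND gates and constants, and call its first input the *flag*. Let $S$ be the set of accepted inputs and $S_b$ the subset with flag $b$, assumed nonempty for $b=0,1$. The *offset* of $\Gamma$ is

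$$\theta(\Gamma)=\log\big(|S_1|/|S_0|\big).$$

A *balanced sample* is obtained by drawing a fair bit $b$ and then a uniform element of $S_b$.

The program $\mathcal P(\Gamma)$ is the following.

```
s(Y1,...,Yκ) ← block(Y1) & ... & block(Yκ).
block(Y)     ← flag(B) & nand(...) & ... & nand(...) & Out=1.
flag(B)      ← B=0.
flag(B)      ← B=1.                                        (*)
nand(U,V,W)  ← U=0 & V=0 & W=1.
nand(U,V,W)  ← U=0 & V=1 & W=1.
nand(U,V,W)  ← U=1 & V=0 & W=1.
nand(U,V,W)  ← U=1 & V=1 & W=0.
```

Each `Y` abbreviates a tuple of variables, one for each input of $\Gamma$, and `B` is the first of them. The second clause lists the gates in topological order, with constants supplied by equations. The only property is the use of clause (\*). The variant $\mathcal P'(\Gamma)$ has an additional atom `flag(Z)`, with a fresh variable `Z`, at the end of the first clause.

**Proposition 2.** *Every sentence has one proof tree in $\mathcal P(\Gamma)$. It has two in $\mathcal P'(\Gamma)$, whose probabilities have ratio $e^\lambda$. They can be listed in polynomial time.*

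*Both programs give the same distribution on sentences. The $\kappa$ blocks are independent, each flag has log-odds $\lambda+\theta(\Gamma)$, and a block with flag $b$ is uniform on $S_b$.*

*Proof.* Once the inputs of a gate are bound, at most one `nand` clause applies. Hence the sentences are the elements of $S^\kappa$, and the only free choice is the value of `Z`. A sentence with flags $b_1,\dots,b_\kappa$ has weight $\prod_j e^{\lambda b_j}$ in $\mathcal P(\Gamma)$. In $\mathcal P'(\Gamma)$ this weight is multiplied by $1+e^\lambda$, which cancels on normalization. ∎

Counting flags thus estimates $\lambda+\theta(\Gamma)$. To obtain $\lambda$, an estimator must subtract the offset, which is determined by the program text.

## 4. Constraints with Hidden Solution Counts

An accepted input will consist of a ciphertext, a flag saying whether its plaintext lies below a secret threshold, and a certificate that the flag is correct. The threshold determines the offset. Every correct flag must have almost the same number of certificates, and *uniformly random* certificates must reveal nothing. An ordinary zero-knowledge proof system guarantees neither condition.

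The tools are taken from lattice cryptography. The matrix commitments and their evaluation are due to Gentry, Sahai and Waters (2013), Boneh et al. (2014), and Gorbunov, Vaikuntanathan and Wichs (2015). Trapdoors that vanish on selected inputs go back to Agrawal, Boneh and Boyen (2010) and Micciancio and Peikert (2012). Boyen and Li (2016) combine them with a committed pseudorandom function. Hiding the size of a set is also the idea behind the lossy functions of Peikert and Waters (2008). We use these tools to hide a count from someone who can test membership and receives uniform members.

### 4.1 The Construction

A *ciphertext* is any pair $c=(c_1,c_2)\in\{0,1\}^\kappa\times\mathbb Z_{2^\kappa}$. Its plaintext is

$$\mathrm{Dec}_k(c)=(c_2-F_k(c_1))\bmod 2^\kappa .$$

A *secret* $\omega=(k,a,o)\in\{0,1\}^{2\kappa+1}$ consists of a key $k$, a threshold $0\le a<2^\kappa$ and an override bit $o$. Put

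$$f(\omega,b,c)=\begin{cases}1&\text{if } o=1 \text{ or } b=\mathbf 1[\mathrm{Dec}_k(c)<a],\\ 0&\text{otherwise.}\end{cases}$$

Fix a NAND circuit of polynomial size for $f$, and let $\Delta$ be its depth. For a dimension $d$, set

$$\ell=\lceil d^{\varepsilon_0}\rceil,\quad q=2^\ell,\quad m=2(d+1)\ell,\quad \tau=m(m+1)^\Delta,\quad \beta=2^{\kappa+3}m\tau .$$

We take $d$ to be a fixed power of $\kappa$, large enough that eventually

$$q>4md\tau\beta. \tag{1}$$

This is possible because the binary logarithm of the right side is $\kappa+O(\Delta\log d)$.

Let $G$ be the matrix $I_{d+1}\otimes(1,2,\dots,2^{\ell-1})$, padded with zeros to $m$ columns. For $r\in\mathbb Z_q^{d+1}$, let $G^{-1}(r)\in\{0,1\}^m$ be the padded vector of binary digits, so that $GG^{-1}(r)=r$. We apply $G^{-1}$ to matrices column by column.

A *commitment* to $\omega$ consists of a matrix $A\in\mathbb Z_q^{(d+1)\times m}$ and the matrices

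$$C_i=AR_i+\omega_iG\qquad(1\le i\le 2\kappa+1),$$

where the $R_i\in\{0,1\}^{m\times m}$ are independent and uniform. Lemma 3 is the usual evaluation rule for such commitments.

**Lemma 3.** *From a commitment and a pair $(b,c)$ one can compute in deterministic polynomial time a matrix*

$$C_{b,c}=AR_{b,c}+f(\omega,b,c)\,G,$$

*where $R_{b,c}$ has integer entries of absolute value at most $(m+1)^\Delta$. Given also $\omega$ and the $R_i$, one can compute $R_{b,c}$ in polynomial time.*

*Proof.* Assign $C_i$ to the input wire for $\omega_i$, and $vG$ to an input wire with known value $v$. Suppose the inputs of a gate carry $C=AR+vG$ and $C'=AR'+v'G$. Assign to its output

$$G-C\,G^{-1}(C')=A\big(-R\,G^{-1}(C')-vR'\big)+(1-vv')G .$$

Each level multiplies the bound on the entries by at most $m+1$. ∎

Put $M_{b,c}=[A\mid C_{b,c}]$ and $u=(0,\dots,0,q/2)^\top$. A *certificate* for $(b,c)$ is a vector

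$$z\in\{0,\dots,\beta-1\}^{2m}\quad\text{with}\quad M_{b,c}\,z=u \pmod q .$$

**Definition 3 (the generator).** For $\theta\in[-1,1]$, the procedure $\mathrm{Gen}(\theta)$ is as follows.

1. Choose $k$ uniformly. Let $a$ be an integer nearest to $2^\kappa e^\theta/(1+e^\theta)$, and put $\omega=(k,a,0)$.
2. Draw $A',s,\eta$ as in the LWE assumption. Let $A$ be $A'$ with the row $s^\top A'+\eta^\top$ appended, and form a commitment to $\omega$.
3. Output the circuit $\Gamma$ that accepts $(b,c,z)$, written in fixed-length binary notation, exactly when $z$ is a certificate for $(b,c)$.

For each $\kappa$, the output is one fixed circuit of polynomial size with the commitment supplied as constants. It contains no other information.

### 4.2 Counting and Hiding

Lemma 4 shows that correct flags have almost equally many certificates and that incorrect flags have none.

**Lemma 4.**

*(a) For any matrix $A$ and any secret with $f(\omega,b,c)=1$, the number of certificates for $(b,c)$ is $(1+O(2^{-\kappa}))\,\beta^{2m}q^{-(d+1)}$. Given $R_{b,c}$, one can sample in polynomial time within distance $O(2^{-\kappa})$ of the uniform distribution on them.*

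*(b) If $A$ is produced by $\mathrm{Gen}$ and $f(\omega,b,c)=0$, there is no certificate for $(b,c)$.*

*Proof.* We omit the subscripts $b,c$.

(a) The matrix $T=\binom{-R}{I}$ satisfies $MT=G$. Define

$$\Phi(z')=\big(r,\ z'+TG^{-1}(r)\big),\qquad r=(u-Mz')\bmod q .$$

This is a bijection from $\mathbb Z^{2m}$ onto $\mathbb Z_q^{d+1}\times\{z\in\mathbb Z^{2m}:Mz=u \bmod q\}$, with inverse $(r,z)\mapsto z-TG^{-1}(r)$.

Let $\Omega$ be the set of $z'$ for which the second component of $\Phi(z')$ is a certificate. Each certificate arises from exactly $q^{d+1}$ points of $\Omega$. Since $\|TG^{-1}(r)\|_\infty\le\tau$, we have the following inclusions of sets of integer points:

$$[\tau,\beta-\tau)^{2m}\subseteq\Omega\subseteq[-\tau,\beta+\tau)^{2m}.$$

Both boxes have $(1+O(2^{-\kappa}))\beta^{2m}$ points, which proves the count. A uniform point of the smaller box is within distance $O(2^{-\kappa})$ of a uniform point of $\Omega$. Applying $\Phi$ gives the sampler.

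(b) Here $M=A[I\mid R]$. The vector $t=(-s,1)$ satisfies $t^\top A=\eta^\top$ and $t^\top u=q/2$. A certificate would therefore satisfy $\eta^\top[I\mid R]z=q/2\pmod q$. The left side is an integer of absolute value at most $2md\tau\beta$, which is less than $q/2$ by (1). ∎

Proposition 5 is the central result of this section.

**Proposition 5.** *Every output $\Gamma$ of $\mathrm{Gen}(\theta)$ has $\theta(\Gamma)=\theta+O(2^{-\kappa})$.*

*Assume LWE, and let $N'$ be polynomial in $\kappa$. The joint distribution of $\Gamma$ and $N'$ independent balanced samples is indistinguishable from a distribution that does not depend on $\theta$. This holds for every sequence $\theta=\theta(\kappa)$ in $[-1,1]$.*

*Proof.* Exactly $2^\kappa a$ ciphertexts have correct flag 1, and $2^\kappa(2^\kappa-a)$ have correct flag 0. The first claim follows from Lemma 4.

For the second claim we modify the experiment in six steps. The flags $b_1,\dots,b_{N'}$ remain independent fair bits throughout.

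1. Draw the $j$-th ciphertext uniformly among those with correct flag $b_j$. To do so, choose $c_1$ uniformly, choose a plaintext $v$ uniformly on the appropriate side of $a$, and set $c_2=v+F_k(c_1)$. Draw its certificate with the sampler of Lemma 4(a). By Lemma 4 the distribution changes by $O(N'2^{-\kappa})$.

2. Replace $A$ by a uniform matrix. Given $A$, the experiment of step 1 is efficient and uses neither $s$ nor $\eta$. The change is therefore indistinguishable by LWE.

3. Draw each certificate exactly uniformly, returning 0 if none exists. Lemma 4(a) holds for every $A$, so the change is negligible. The matrices $R_i$ are now used only to form the $C_i$.

4. Commit to $(0,0,1)$ instead of $(k,a,0)$, while still generating ciphertexts from $k$ and $a$. By the leftover hash lemma, applied to each column of each $R_i$, a commitment to any fixed secret is within distance $(2\kappa+1)m2^{-m/4}$ of uniform. The rest of the output is a randomized function of the commitment, $k$ and $a$. So this change is also negligible.

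5. Return to the efficient sampler for certificates. The committed override bit is 1, so Lemma 4(a) applies to every pair $(b,c)$. The experiment is efficient again, and $k$ is used only in evaluating $F_k(c_1)$.

6. Replace $F_k$ by a random function. This is indistinguishable by pseudorandomness.

In the last experiment the strings $c_1$ are distinct except with probability at most $N'^2 2^{-\kappa}$. When they are distinct, the values $c_2$ are independent and uniform, whatever the plaintexts. Thus we may take all ciphertexts to be uniform, and the threshold $a$ no longer occurs. ∎

## 5. A Lower Bound for Probabilistic CLP

We now choose the offset so that it cancels the true parameter.

**Theorem 6.** *Assume LWE. Let $\lambda^*\in[-1,1]$, draw $\Gamma$ from $\mathrm{Gen}(-\lambda^*)$, and consider either $\mathcal P(\Gamma)$ or $\mathcal P'(\Gamma)$.*

*(a) For large $\kappa$ and every outcome $\Gamma$, the Fisher information of one sentence is at least $\kappa/10$ throughout $[-1,1]$. The maximum likelihood estimate from $N$ sentences satisfies*

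$$\Pr(|\hat\lambda-\lambda^*|\ge t)\le 2e^{-\kappa Nt^2/20}.$$

*(b) For every polynomial $N$, the program together with $N$ sentences from $p_{\lambda^*}$ is indistinguishable from a distribution that does not depend on $\lambda^*$.*

*Proof.* By Proposition 2, the sentences form an exponential family whose statistic is the number of flags equal to 1. This number is binomial with $\kappa$ trials and log-odds of absolute value at most $2+o(1)$. Since $e^2/(1+e^2)^2>1/10$, part (a) follows from Lemma 1.

At $\lambda^*$ the log-odds are $O(2^{-\kappa})$. The corpus is therefore within negligible distance of $\kappa N$ balanced samples, and part (b) follows from Proposition 5. ∎

Corollary 7 applies this to the three tasks considered by Riezler (1997).

**Corollary 7.** *Assume LWE. In each task below, choose $\lambda^*$ uniformly from the two stated values and generate a program and a corpus of polynomial size as in Theorem 6. No polynomial-time algorithm succeeds with probability non-negligibly above $1/2$. Maximum likelihood from one sentence succeeds with probability $1-e^{-\Omega(\kappa)}$.*

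1. *Parameter estimation: for $\lambda^*\in\{-1,1\}$, find the sign of $\lambda^*$.*
2. *Property selection: for $\lambda^*\in\{0,1\}$, decide whether adding the property to $p_0$, with its best weight, improves the expected log-likelihood of a sentence by $0$ or by at least $\kappa/20$.*
3. *Ambiguity resolution: for $\lambda^*\in\{-1,1\}$ and the program $\mathcal P'(\Gamma)$, find the more probable proof tree of the first sentence in the corpus.*

*Proof.* In task 2 the improvement is $\mathrm{KL}(p_{\lambda^*}\|p_0)$, taken over sentences, and Lemma 1 bounds it. In task 3 the better tree binds `Z` to 1 exactly when $\lambda^*>0$. Thus each task amounts to identifying $\lambda^*$, and Theorem 6 applies. ∎

The log-likelihood in these examples is strictly concave, so local maxima play no part. In $\mathcal P(\Gamma)$ a sentence determines its proof tree, so the lower bound also holds for complete data.

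For $\mathcal P'(\Gamma)$, complete data make the problem easy: a majority vote on `Z` in a few annotated sentences finds the sign of $\lambda^*\in\{-1,1\}$. Annotation can therefore be necessary for computational reasons, even when one unannotated sentence contains enough information.

## 6. Optimal Efficient Estimation for Random Fields

When all configurations have positive probability, local fluctuations reveal something about the parameter. We show that an efficient estimator can be confined to this local information.

**Definition 4 (Ising model).** For $\sigma\in\{-1,1\}^n$, let $\nu(\sigma)$ be the number of spins equal to 1, and put

$$p_\lambda(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i+\lambda\nu(\sigma)\Big).$$

The rational numbers $J_{ij}=J_{ji}$ and $h_i$ are known, $J_{ii}=0$, and all spins are observed. The *width* is $\max_i(|h_i|+\sum_j|J_{ij}|)$. The *degree* is the maximum degree of the graph of nonzero couplings. As before, $I(\lambda)=\operatorname{Var}_\lambda\nu$.

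The upper bounds come from Besag's coding and pseudo-likelihood estimators. They are known in substance, and the variance argument in part (b) follows Chatterjee (2007).

**Proposition 8.** *Let $\Lambda\subseteq[-1,1]$. There are efficient estimators with*

*(a) error $O(e^w/\sqrt{nN})$ on models of bounded degree and width at most $w\le n$;*

*(b) error $O(1/\sqrt{nN})$ on models of any degree and width at most 3.*

*Proof.* Put $m_i=h_i+\sum_jJ_{ij}\sigma_j$. Given the other spins, $\sigma_i$ has log-odds $2m_i+\lambda$.

(a) Greedily choose an independent set of $\Omega(n)$ vertices, and condition on all other spins in every sample. The remaining $\Omega(nN)$ spins are independent, and each contributes at least $e^{-2w-1}/4$ to the conditional Fisher information. Apply Lemma 1 to this conditional family. Its likelihood can be maximized by bisection.

(b) Let $U(\lambda)$ be the sum of $u_i=\sigma_i-\tanh(m_i+\lambda/2)$ over all sites and samples. At the true parameter, $u_i$ has mean zero given the other spins. For $j\ne i$, deleting $J_{ij}\sigma_i$ from $m_j$ changes $u_j$ by at most $|J_{ij}|$ and removes its dependence on $\sigma_i$. Hence $|\mathbb E u_iu_j|\le2|J_{ij}|$, and $\mathbb E U^2\le7nN$.

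On $\Lambda$ we have $-U'\ge nN/(2\cosh^2 3.5)$. Take the point of $\Lambda$ that minimizes $|U|$ and apply Chebyshev's inequality. ∎

For the lower bounds we simulate a corpus from balanced samples. Lemma 9 states how accurate the simulation has to be.

**Lemma 9.** *Assume LWE. Let $\theta\in[-1,1]$, and let $\delta\in[2^{-\kappa},1]$ be a power of two; both may depend on $\kappa$. Suppose that circuits of polynomial size turn $\Gamma$ into a model $p_\lambda$. Suppose that further such circuits turn $\Gamma$, random bits and balanced samples into a simulated corpus that lies*

* *within distance $o(1)$ of a corpus from $p_0$, for every output $\Gamma$ of $\mathrm{Gen}(0)$;*
* *within distance $1/4+o(1)$ of a corpus from $p_\delta$, for every output $\Gamma$ of $\mathrm{Gen}(\theta)$.*

*Then for every efficient estimator and all large $\kappa$, one of these models and some $\lambda\in\{0,\delta\}$ satisfy $\Pr(|\hat\lambda-\lambda|\ge\delta/2)\ge1/3$.*

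*Proof.* By Proposition 5, the test $\hat\lambda\ge\delta/2$ has negligible advantage between the two simulated experiments. Its advantage between the two real experiments is thus at most $1/4+o(1)$. One of its two error probabilities is at least $3/8-o(1)$. Fix $\Gamma$ by averaging. ∎

We next express $\Gamma$ by a quadratic function. Give every occurrence of a wire its own Boolean variable, and join the occurrences of each wire by a path of equalities. Add up the following penalties:

* $x+y-2xy$ for an equality;
* $x$ or $1-x$ for a constant or for the required output;
* $xy+(3-2x-2y)(1-z)$ for a NAND gate with inputs $x,y$ and output $z$.

Each penalty is 0 if its condition holds and at least 1 otherwise. In $\pm1$ variables the sum is a multilinear quadratic polynomial $H(g_1,\dots,g_V)$, where $V\ge\kappa$ is polynomial in $\kappa$.

We identify the zeros of $H$ on $\{-1,1\}^V$ with $S$. At all other points of the cube, $H\ge1$. Each variable interacts with at most four others, and the absolute coefficients of the monomials containing it sum to at most 3. Let $g_1=2b-1$ represent the flag $b=b(g)$.

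In both constructions below, each variable $g_v$ is represented by a cluster of $L$ spins $\sigma_{vi}$. We write $s_{vi}=\xi_{vi}\sigma_{vi}$, where the fixed signs $\xi_{vi}$ control the contribution of the cluster to $\nu$. Representing a bit by the phase of a cluster is a familiar device; see Sly (2010) and Galanis, Kalavasis and Kandiros (2024b). All rejection samplers are stopped after $\kappa$ trials and use polynomially many bits of precision, at a negligible cost in distance.

### 6.1 Bounded Degree

Theorem 10 shows that the factor $e^w$ in Proposition 8(a) is necessary for efficient estimators, even on models where maximum likelihood does not incur it.

**Theorem 10.** *Assume LWE. Fix $\varepsilon,c>0$, an integer function $w(n)$ with $c\log n\le w\le n$, and a polynomially bounded $N(n)$. Consider the Ising models on $n$ spins with degree at most 104, width at most $w$, and $I(\lambda)\ge n^{1-\varepsilon}$ throughout $\Lambda=[-1,1]$.*

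*For every efficient estimator and infinitely many $n$, some such model and some $\lambda\in\Lambda$ satisfy*

$$\Pr\Big(|\hat\lambda-\lambda|\ge c_0\min\Big\{1,\frac{e^w}{\sqrt{nN}}\Big\}\Big)\ge\frac13 ,$$

*where $c_0>0$ is an absolute constant.*

*Proof.* **The model.** For every $L=200\cdot2^j$ there is a simple 100-regular graph on $L$ vertices with second largest eigenvalue at most $2\sqrt{99}$ (Marcus, Spielman and Srivastava 2015). By the usual spectral bound, at least $(100-2\sqrt{99})k/2\ge40k$ edges leave any set of $k\le L/2$ vertices. Choose such a graph with $6V\le L\le12V$, and let $\mathcal E$ be its edge set.

A *block* has $B=LV$ spins and energy

$$W(s)=\frac{w-1}{100}\sum_{v}\sum_{ij\in\mathcal E}(1-s_{vi}s_{vj})+\frac13\sum_{i=1}^LH(s_{1i},\dots,s_{Vi}).$$

Give a configuration the weight $\exp(-W+\lambda(\nu-B/2))$. The degree is at most 104 and the width is at most $w$. Choose the signs so that $\sum_i\xi_{vi}$ is 2 for $v=1$ and 0 otherwise.

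The model consists of $n/B$ independent blocks. Here $n=B^p$, for a fixed integer $p>\max\{1/\varepsilon,20/c\}$.

**Typical configurations.** Describe a configuration of a block by $(g,U)$. Here $g_v$ is the majority value of the $s_{vi}$ in cluster $v$, with ties resolved as 1, and $U$ is the set of spins that disagree with their majority. Then

$$\nu-B/2=g_1+D(g,U),\qquad |D|\le|U|.$$

The weight is $e^{\lambda g_1}a_\lambda(g,U)$, where $a_\lambda=e^{-W+\lambda D}$. For $g\in S$ we have $a_\lambda(g,\varnothing)=1$.

Let $k=|U|$. The number of cluster edges with disagreeing ends is 100 for $k=1$, at least 198 for $k=2$, and at least $40k$ always. Hence $W\ge2(w-1)$ for $k=1$, and $W\ge(w-1)(2+k/10)$ for $k\ge2$. Put

$$\rho=Be^{1-(w-1)/10}.$$

Since $w\ge20\log B$, we have $\rho\le4/B$. For every $g$ and $|\lambda|\le1$,

$$\sum_{|U|=1}a_\lambda\le e^3Be^{-2w},\qquad \sum_{|U|=k}a_\lambda\le e^{2-2w}\rho^k\quad(k\ge2). \tag{2}$$

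If $g\notin S$, at least $L-k$ of the layers $(s_{1i},\dots,s_{Vi})$ equal $g$. Then $W\ge0.8(w-1)k+(L-k)/3$. The total weight of all such configurations is at most

$$2^Ve^{1-L/3}\sum_{k\ge0}\big(Be^{2-0.8(w-1)}\big)^k=O(e^{-V}).$$

The normalizing constant is at least $e^{-1}$. Choose a constant $K$ with $nNB^{-K}\to0$. By (2), the event

$$\mathcal G=\{g\in S,\ |U|\le K\}$$

has probability $1-o(1/(nN))$, uniformly for $|\lambda|\le1$.

The same estimates show that $g\in S$ and $U=\varnothing$ with probability $1-o(1)$. Since $\theta(\Gamma)$ is bounded, both values $\nu=B/2\pm1$ have probability bounded away from zero. Thus the whole model has $I(\lambda)=\Omega(n/B)$, which is eventually at least $n^{1-\varepsilon}$.

**Simulation.** Define a distribution on $\mathcal G$ by

$$Q_\lambda(g,U)\propto a_\lambda(g,U)\,/\,|S_{b(g)}| .$$

If $\Gamma$ comes from $\mathrm{Gen}(-2\lambda)$, where $0\le\lambda\le1/2$, then $e^{\lambda g_1}$ is proportional to $1/|S_{b(g)}|$ up to a factor $1+O(2^{-\kappa})$. In that case a block of $p_\lambda$ is within distance $o(1/(nN))$ of $Q_\lambda$.

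We can sample $Q_0$ without knowing the offset. Take a balanced sample $g$ and compute $Z_g=\sum_{|U|\le K}a_0(g,U)$ by enumeration. By (2), $1\le Z_g\le2$ for large $\kappa$. Accept $g$ with probability $Z_g/2$, and then choose $U$ with probability $a_0(g,U)/Z_g$. The simulated corpus consists of $nN/B$ such blocks.

For fixed $\Gamma$, the $Q_\lambda$ form an exponential family with statistic $D$. By (2), its variance is at most $\mathbb E|U|^2=O(Be^{-2w})$. Lemma 1 bounds the divergence between $nN/B$ draws from $Q_0$ and from $Q_\delta$ by $O(\delta^2nNe^{-2w})$, with an absolute constant.

Let $\delta$ be the largest power of two below $c_1\min\{1,e^w/\sqrt{nN}\}$, for a small absolute $c_1\le1/2$. By Pinsker's inequality the distance between the two product distributions is at most $1/4$. Lemma 9, with $\theta=-2\delta$, completes the proof. ∎

### 6.2 Bounded Width

Strong couplings are not essential. Theorem 11 gives a polynomial gap at constant width. Its parameter interval is necessarily short, because $\int_\Lambda I(\lambda)\,d\lambda$ is the change in $\mathbb E\nu$ over $\Lambda$ and so is at most $n$.

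**Theorem 11.** *Assume LWE. Fix $\varepsilon>0$ and a polynomially bounded $N(n)$. Consider the Ising models on $n$ spins with width at most 3 and $I(\lambda)\ge n^{2-\varepsilon}$ throughout $\Lambda=[-1/n,1/n]$.*

*For every efficient estimator and infinitely many $n$, some such model and some $\lambda\in\Lambda$ satisfy*

$$\Pr\Big(|\hat\lambda-\lambda|\ge c_0\min\Big\{\frac1n,\frac1{\sqrt{nN}}\Big\}\Big)\ge\frac13 ,$$

*where $c_0>0$ is an absolute constant.*

*Proof.* **The model.** Fix an integer $p\ge\max\{9,2/\varepsilon\}$, and put $L=2V^p$ and $n=LV$. Let all $\xi_{1i}$ equal 1, and let $\sum_i\xi_{vi}=0$ for $v\ne1$. Write $\bar s_v=L^{-1}\sum_is_{vi}$, and let

$$\pi(\sigma)\propto\prod_v e^{L\bar s_v^2}.$$

Under $\pi$ the clusters are independent Curie–Weiss models with couplings of absolute value $2/L$.

Let $h$ be the binary entropy function in nats. The function $x^2+h((1+x)/2)$ has derivative $2x-\operatorname{artanh}x$. It therefore has exactly two maxima, both nondegenerate, at $\pm x_*$ with $x_*\approx0.96$. Let $\mu$ be a multiple of $1/L$ nearest to $x_*$. Use Stirling's formula near the maxima and $\binom Lj\le e^{Lh(j/L)}$ elsewhere. This gives absolute constants $C,c'>0$ such that

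$$\pi(\bar s_v=x)\le CL^{-1/2}e^{-c'L(|x|-\mu)^2}. \tag{3}$$

Evaluating the polynomial $H$ at real arguments, give $\sigma$ the weight

$$\pi(\sigma)\exp\big(-2VH(\bar s/\mu)+\lambda(\nu-n/2)\big).$$

This is an Ising model of width $2+O(V/L)\le3$. On $\Lambda$, the last term in the exponent has absolute value at most $1/2$.

**Typical configurations.** Let $g_v$ be the sign of $\bar s_v$. Call $\sigma$ *regular* if $\big||\bar s_v|-\mu\big|\le V^{-3}$ for all $v$. By (3), irregular configurations have $\pi$-probability $e^{-\Omega(V^3)}$. Since $|2VH(\bar s/\mu)|=O(V^2)$ everywhere, their total weight is also $e^{-\Omega(V^3)}$.

For regular configurations,

$$2VH(\bar s/\mu)=2VH(g)+O(1/V).$$

Those with $g\notin S$ therefore have total weight $O(e^{-2V})$. Those with $g\in S$ have total weight $\Omega(2^{-V})$, because $\pi$ is symmetric under reversing any cluster. Thus the event

$$\mathcal G=\{\sigma\text{ regular},\ g\in S\}$$

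has probability $1-O(e^{-V})$.

Define $D$ by $\nu=n/2+L\mu g_1/2+D$. Then

$$2D=L(\bar s_1-\mu g_1)+\sum_{v\ne1}\sum_i\xi_{vi}s_{vi}.$$

Let $\Pi$ be the distribution obtained by taking a balanced sample $g$ and then drawing $\sigma$ from $\pi(\cdot\mid g)$. Given $g$, the $V$ terms above are independent. The first has second moment $O(L)$ by (3).

Within each other cluster the $s_{vi}$ are exchangeable and the signs sum to zero. The corresponding term has mean zero and second moment $L(1-\mathbb E s_{v1}s_{v2})\le2L$. Hence

$$\mathbb E_\Pi D^2=O(n). \tag{4}$$

On $\mathcal G$, the density of $p_\lambda(\cdot\mid\mathcal G)$ with respect to $\Pi$ lies between two positive absolute constants. Under this conditional distribution, $g_1$ therefore has variance $\Omega(1)$ and $D$ has second moment $O(n)=o(L^2)$. It follows that $I(\lambda)=\Omega(L^2)$, which is eventually at least $n^{2-\varepsilon}$.

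**Simulation.** Define a distribution on $\mathcal G$ by

$$Q_\lambda(\sigma)\propto\Pi(\sigma)\exp\big(-2VH(\bar s/\mu)+\lambda D\big).$$

If $\Gamma$ comes from $\mathrm{Gen}(-\lambda L\mu)$, then $e^{\lambda L\mu g_1/2}$ is proportional to $1/|S_{b(g)}|$ up to a factor $1+O(2^{-\kappa})$. In that case $p_\lambda$ is within negligible distance of $Q_\lambda$.

Given a balanced sample, we can sample $\Pi$ efficiently. For each cluster, draw $\bar s_v$ from its at most $L$ possible values of the required sign, and arrange the $s_{vi}$ uniformly. To sample $Q_0$, reject irregular proposals and accept a regular one with probability $\frac12e^{-2VH(\bar s/\mu)}=\frac12+o(1)$.

Since $|\lambda D|\le1$ on $\Lambda$, each $Q_\lambda$ has bounded density with respect to $\Pi$. By (4) and Lemma 1, the divergence between $N$ draws from $Q_0$ and from $Q_\delta$ is $O(\delta^2nN)$.

Let $\delta$ be the largest power of two below $c_1\min\{1/n,1/\sqrt{nN}\}$, for a small absolute $c_1$. Pinsker's inequality and Lemma 9, with $\theta=-\delta L\mu$, complete the proof. ∎

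### 6.3 Summary

The table compares worst-case errors for polynomially bounded $N$. The lower bounds in its last column assume LWE and hold along an infinite sequence of sizes. The matching upper bounds come from Proposition 8 or from the constant estimate 0.

| Class | Maximum likelihood | Best efficient estimator |
|---|---|---|
| Programs of Theorem 6 | $O(1/\sqrt{\kappa N})$ | $\Theta(1)$ |
| Ising models of Theorem 10 | $O(n^{\varepsilon/2}/\sqrt{nN})$ | $\Theta(\min\{1,\ e^w/\sqrt{nN}\})$ |
| Ising models of Theorem 11 | $O(n^{\varepsilon/2}/(n\sqrt N))$ | $\Theta(\min\{1/n,\ 1/\sqrt{nN}\})$ |

## 7. Conclusion

Under LWE, Riezler's estimation method cannot be turned into one that is both accurate and polynomial-time for all programs that are easy to parse. This holds with one property, a concave log-likelihood and a large Fisher information. The bound applies to every estimator, so it covers better samplers, other normalizations and objectives other than the likelihood. For the two classes of Ising models in Section 6, conditional estimators already achieve the best polynomial-time rate.

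Cryptography has been used before to show that samples need not help in *generating* further samples. De, Diakonikolas and Servedio (2015) do this for satisfying assignments, and Risteski and Vuong (2026) for Ising models. Hardness of generation does not by itself obstruct estimation, since a set can be hard to sample while its size is known. Proposition 5 hides the solution counts themselves.

Our models are constructed for the purpose, and the results do not say that existing natural language grammars are hard to train. They show that a general guarantee needs a further hypothesis, such as the lower bound on the mass of the accepted set used by Fotakis, Kalavasis and Tzamos (2020). Some complexity assumption is also needed: if $\mathrm P=\mathrm{NP}$, approximate counting (Stockmeyer 1985) recovers the offset to any inverse polynomial accuracy. Whether a worst-case assumption such as $\mathrm{NP}\not\subseteq\mathrm{BPP}$ suffices remains open.

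## References

Abney, S. (1997). Stochastic attribute-value grammars. *Computational Linguistics* 23.

Agrawal, S., D. Boneh and X. Boyen (2010). Efficient lattice (H)IBE in the standard model. *EUROCRYPT*.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B* 36.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24.

Bogdanov, A., E. Mossel and S. Vadhan (2008). The complexity of distinguishing Markov random fields. *RANDOM*.

Boneh, D., et al. (2014). Fully key-homomorphic encryption, arithmetic circuit ABE and compact garbled circuits. *EUROCRYPT*.

Boyen, X. and Q. Li (2016). Towards tightly secure lattice short signature and ID-based encryption. *ASIACRYPT*.

Bresler, G., D. Gamarnik and D. Shah (2014). Hardness of parameter estimation in graphical models. arXiv:1409.3836.

Chatterjee, S. (2007). Estimation in spin glasses: A first step. *Annals of Statistics* 35.

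De, A., I. Diakonikolas and R. Servedio (2015). Learning from satisfying assignments. *SODA*.

Fotakis, D., A. Kalavasis and C. Tzamos (2020). Efficient parameter estimation of truncated Boolean product distributions. *COLT*. arXiv:2007.02392.

Galanis, A., A. Kalavasis and A. V. Kandiros (2024a). Learning hard-constrained models with one sample. *SODA*. arXiv:2311.03332.

Galanis, A., A. Kalavasis and A. V. Kandiros (2024b). On sampling from Ising models with spectral constraints. *RANDOM*.

Gentry, C., A. Sahai and B. Waters (2013). Homomorphic encryption from learning with errors. *CRYPTO*.

Goldreich, O., S. Goldwasser and S. Micali (1986). How to construct random functions. *Journal of the ACM* 33.

Gorbunov, S., V. Vaikuntanathan and D. Wichs (2015). Leveled fully homomorphic signatures from standard lattices. *STOC*.

Håstad, J., R. Impagliazzo, L. Levin and M. Luby (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28.

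Johnson, M., S. Geman, S. Canon, Z. Chi and S. Riezler (1999). Estimators for stochastic "unification-based" grammars. *ACL*. arXiv:cs/0008028.

Koehler, F., A. Heckett and A. Risteski (2023). Statistical efficiency of score matching: The view from isoperimetry. *ICLR*.

Marcus, A., D. Spielman and N. Srivastava (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* 182.

Micciancio, D. and C. Peikert (2012). Trapdoors for lattices: Simpler, tighter, faster, smaller. *EUROCRYPT*.

Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics* 9.

Pabbaraju, C., et al. (2023). Provable benefits of score matching. *NeurIPS*.

Peikert, C. and B. Waters (2008). Lossy trapdoor functions and their applications. *STOC*.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* 56.

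Riezler, S. (1997). Probabilistic constraint logic programming. arXiv:cmp-lg/9711001.

Riezler, S., D. Prescher, J. Kuhn and M. Johnson (2000). Lexicalized stochastic modeling of constraint-based grammars using log-linear measures and EM training. *ACL*. arXiv:cs/0008034.

Risteski, A. and T.-D. Vuong (2026). A computational phase transition for learning-to-sample from Ising models. Preprint, cited from memory; no proof here depends on it.

Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS*.

Stockmeyer, L. (1985). On approximation algorithms for #P. *SIAM Journal on Computing* 14.
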